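\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

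\title{\textbf{Deterministic Coding from a Norm Oracle:}\\
\textbf{$O(\log\log n)$ Bits per Dimension at Fixed Accuracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an evaluation oracle for an arbitrary norm on $\R^n$, every rational point of the
unit ball can be encoded to accuracy $\eps\le1/2$ in
$O(n(\log(1/\eps)+\log\log n))$ bits, with an encoder and a decoder that both run in
deterministic polynomial time. This is optimal up to a constant factor when
$\eps\le1/\log n$. At accuracy $1/2$, coefficient rounding uses order $n\log n$ bits, and
we prove that so must every polynomial-time decoder that finishes consulting the norm
before reading the message. Our encoder adds together the residuals of different scales,
and the decoder uses the norm to separate them again.

We also determine the price of randomness when the class $K$ and the error ball $B$ are
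different symmetric convex bodies given by oracles. With $\ell\le n^{O(1)}$ shared random
bits, the least worst-case excess of a polynomial-time code over the metric entropy
$\log N(K,B)$ is $\Theta(n\log(2+n/(\ell+1)))$. In any Banach space with a polynomial-time
norm, our codes turn supplied approximants of order $n^{-s}$ from the first $n$ generators,
with coefficients of polynomial bit length, into deterministically checkable certificates.
Their size is $O(\eps^{-1/s}\log\log(1/\eps))$ for a deterministic producer and
$O(\eps^{-1/s})$ for a zero-error randomized one.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finite approximation has two natural sizes. One is the number of bits needed by any
encoding, which is the metric entropy of Kolmogorov and Tikhomirov~\cite{KT}. The other is
the number needed by an encoding that can be written and read in polynomial time. For the
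unit ball of an $n$-dimensional normed space at accuracy $1/2$, a comparison of volumes
shows that the first size is $\Theta(n)$. The usual efficient encoding chooses a
well-conditioned basis and rounds the coefficients, and it takes order $n\log n$ bits. We
ask how much of this logarithm is needed by deterministic algorithms that can only evaluate
the norm.

The question arises from the proof-carrying approximation of Ball\'us
Santacana~\cite{Ballus}. That paper gives all computable Banach presentations a common
code language, through an effective embedding into $C([0,1])$, with no bound on code
length. Separately, under hypotheses on local encodings in $W^{1,2}(0,1)$, it builds
certificates of size $O(\eps^{-1/(r-1)}\log(1/\eps))$ for functions in $W^{r,2}$. Its
benchmark is the coefficient-wise encoding, and it leaves aside both lower bounds and a
quantitative theorem for general presentations. Determinism matters here because a
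certificate must be readable by a checker that shares no random string with the producer.

There is a reason to expect deterministic algorithms to keep the logarithm. The entropy
bound comes from volume, and B\'ar\'any and F\"uredi showed that deterministic
polynomial-time oracle algorithms can misjudge volume by a factor
$n^{\Omega(n)}$~\cite{BF}. We show that this obstruction does carry over to coding one
convex body by another. Our main theorem shows that it can be avoided when the point and
the error are measured in the same norm.

The mechanism is short. We approximate the point at about $\log n/\log\log n$ Euclidean
scales. At each scale we discard the part of the residual that is negligible in the given
norm. What remains is controlled both in that norm and in its dual, and the two bounds move
in opposite directions as the scale changes. Residuals from distant scales can therefore
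be recovered approximately from their \emph{sum}, by projecting onto dilates of the unit
ball. The encoder sends sixteen such sums and a few corrections. No volume is estimated.

\paragraph{Contributions.}
Items (i)--(iii) concern the oracle model of Section~\ref{sec:model}.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,topsep=3pt]
\item A deterministic polynomial-time code of length $O(n(\log(1/\eps)+\log\log n))$ for
the unit ball of every norm (Theorem~\ref{thm:main}).
\item A lower bound $\Omega(n\log n)$ for polynomial-time decoders that consult the norm
only before reading the message. These include coefficient decoders in any basis they can
compute (Proposition~\ref{prop:oblivious}).
\item The exact order $n\log(2+n/(\ell+1))$ of the worst-case excess over metric entropy,
for pairs of symmetric bodies, polynomial time, and $\ell\le n^{O(1)}$ random bits
(Theorems~\ref{thm:seeded} and~\ref{thm:lower}). The upper bound rests on a version of
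Milman's quotient-of-subspace theorem that uses $O(n)$ random bits.
\item A compiler from supplied approximants to refinement certificates, valid in every
Banach presentation with a polynomial-time norm under a mild bound on coefficient length
(Theorem~\ref{thm:cert}). For algebraic rates and generators that are not too badly
conditioned, the randomized compiler attains the entropy order, and the deterministic one
loses at most a factor $O(\log\log(1/\eps))$ (Corollary~\ref{cor:rate}).
\end{enumerate}
We do not know whether the term $\log\log n$ in (i) can be removed.

\paragraph{Organization.}
Section~\ref{sec:model} sets out the model, and Section~\ref{sec:det} proves the main
theorem. Section~\ref{sec:seed} treats short random seeds, and Section~\ref{sec:cert}
builds certificates. The lower bounds are in Section~\ref{sec:lower}. Earlier work and
limitations are discussed at the end.

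\section{Presented norms and finite codes}\label{sec:model}

\subsection{The oracle model}

Logarithms are binary, and $C,c>0$ denote absolute constants. On $\R^n$ we use the
normalized quantities
\[
 \ip uv=\frac1n\sum_iu_iv_i,\qquad |u|=\ip uu^{1/2},\qquad |u|_1=\frac1n\sum_i|u_i|,
\]
and $U$ is the unit ball of $|\cdot|$. Dual norms $\norm\cdot_*$ and polars refer to this
pairing. The covering number $N(K,B)$ is the least number of translates of $B$ that cover
$K$. The length of a binary string $w$ is $\len w$.

\begin{definition}[Presented norm]\label{def:norm}
A \emph{presented norm} on $\R^n$ is a norm together with an integer $b\ge1$ such that
$2^{-b}|u|\le\norm u\le2^b|u|$, and an oracle. Given a rational vector $u$ and an integer
$p$ in unary, the oracle returns a multiple of $2^{-p}$ within $2^{-p}$ of $\norm u$. It is
a fixed function of its input. The unit ball is called a \emph{presented body}.
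\end{definition}

Encoder and decoder both have access to the oracle. Polynomial time means a number of bit
operations polynomial in $n$, $b$, and the length of the other inputs.

\subsection{Standard finite tools}

We use two consequences of the ellipsoid method~\cite[Chap.~4, especially Thms.~4.3.13
and~4.6.1]{GLS}. Both are deterministic.
\begin{enumerate}[label=(O\arabic*),leftmargin=3em,itemsep=2pt]
\item A convex function with an evaluation oracle can be minimized to accuracy $2^{-p}$
over a convex body with a weak membership oracle and known inner and outer balls, in time
polynomial in $p$ and the size of these data. In particular, Euclidean projections onto
dilates of a presented body can be approximated in polynomial time. Rational quotients of
presented norms are presented, as is the convex hull of two presented bodies.
\item For a presented norm one can compute in polynomial time a matrix $A$ with
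$|u|\le\norm{Au}\le4n^2|u|$. After truncation, its entries are dyadic numbers of
$O(b+\log n)$ bits.
\end{enumerate}
We fix these routines once, so that two parties running them on the same data get the same
answer. Their outputs are rounded to dyadic grids of polynomial precision.

\begin{lemma}[Integer vectors]\label{lem:int}
There is a prefix code for $\Z^n$, computable and invertible in polynomial time, with the
following property. If $k$ has at most $s$ nonzero entries, $0<s\le n$, and $|k|\le M$ with
$M\ge2$, then its codeword has length $O(\log(2n)+s\log(Mn/s))$.
\end{lemma}

\begin{proof}
List the number $s'$ of nonzero entries, the gaps between them, and their values, writing
an integer $a$ in $O(\log(2+|a|))$ bits. The gaps sum to at most $n$ and the absolute
values to at most $Mn$. By concavity they cost $O(s'\log(eMn/s'))$ bits, and this
expression increases with $s'\le n$.
\end{proof}

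\section{Deterministic coding by superposition of scales}\label{sec:det}

\begin{lemma}[Separation by projection]\label{lem:demix}
Let $B$ be the unit ball of $\norm\cdot$, and let $\pi$ be the Euclidean projection onto
$\lambda B$. If $\norm s\le\lambda$, then for every $f$,
\[
 |\pi(s+f)-s|^2\le2\lambda\norm f_*.
\]
\end{lemma}

\begin{proof}
Put $p=\pi(s+f)$. Since $s\in\lambda B$, we have $\ip{s+f-p}{s-p}\le0$. Hence
$|p-s|^2\le\ip f{p-s}\le\norm f_*\norm{p-s}\le2\lambda\norm f_*$.
\end{proof}

\begin{theorem}[Deterministic coding in every presented norm]\label{thm:main}
There are deterministic polynomial-time oracle algorithms $\Enc$ and $\Dec$ with the
following property. For every presented norm on $\R^n$, every rational $0<\eps\le1/2$, and
every rational $x$ with $\norm x\le1$, the string $w=\Enc(x,\eps)$ satisfies
$\norm{x-\Dec(w,\eps)}\le\eps$ and
\[
 \boxed{\len w\le Cn\bigl(\log(1/\eps)+\log\log(4n)\bigr).}
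\]
\end{theorem}

\begin{proof}
Both parties change coordinates by (O2), so that $|u|\le\norm u\le d|u|$ with $d=4n^2$.
Then also $\norm u_*\le|u|$. Let $B$ be the unit ball. Let $R$ be the least power of two
with $R\ge\max(2/\eps,8\log d)$, and let $J$ be the least integer with $R^{J-1}\ge d$.
Thus $R\ge16$ and $J\le2+\frac14\log d\le R$. Put $t_j=R^{-j}$. We produce a message of
length $O(n\log R)$ in five steps.

\smallskip
\noindent\emph{Step 1: residuals bounded in the norm and in its dual.}
The encoder constructs rational vectors $x_j,y_j$, for $0\le j\le J$, such that
\begin{equation}\label{eq:inv}
 \norm{x_j-x}\le jR^{-2},\qquad \norm{y_j}\le3,\qquad |x_j-y_j|\le t_j.
\end{equation}
The first bound implies $x_j\in2B$. Start with $x_0=x$ and $y_0=0$.

Given $x_j,y_j$ with $j<J$, put $r=x_j-y_j$, so that $\norm r\le5$ and $|r|\le t_j$. Let
$\delta=1/(2R^2)$, let $a^*$ be the Euclidean projection of $r$ onto $\delta B$, and put
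$e^*=(r-a^*)/t_j$. Since $0\in\delta B$, we have $|a^*|\le t_j$ and $|e^*|\le1$. The
functional $\ip{e^*}\cdot$ attains its maximum over $\delta B$ at $a^*$, so
\[
 \delta\norm{e^*}_*=\ip{e^*}{a^*}\le t_j.
\]
The encoder computes a rational $a$ with $|a-a^*|\le\delta t_j^2/d$ and sets
\[
 e_j=(r-a)/t_j,\qquad x_{j+1}=x_j-a=y_j+t_je_j.
\]
Then $\norm a\le2\delta=R^{-2}$, which gives the first part of \eqref{eq:inv} at $j+1$.
Since $|e_j-e^*|\le t_j$, we also obtain
\begin{equation}\label{eq:band}
 |e_j|\le2,\qquad \norm{e_j}\le6R^{j},\qquad \norm{e_j}_*\le3R^{2-j}.
\end{equation}

\smallskip
\noindent\emph{Step 2: stable digits.}
For $\alpha\in\{0,R^{-2},\ldots,1-R^{-2}\}$, call a coordinate of $2Re_j+\alpha\mathbf1$
\emph{unstable} if its distance from $\Z$ is less than $R^{-2}$. Each coordinate is
unstable for at most two values of $\alpha$. The encoder can therefore find $\alpha_j$
with at most $2nR^{-2}$ unstable coordinates. Taking integer parts coordinatewise, put
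\[
 k_j=\lfloor2Re_j+\alpha_j\mathbf1\rfloor,\qquad y'=y_j+\frac{t_j}{2R}k_j.
\]
Then $|y'-x_{j+1}|\le t_{j+1}/2$. Let $y_{j+1}$ be the projection of $y'$ onto $2B$,
computed by the fixed routine to Euclidean accuracy $t_{j+1}/(2d)$. Projection does not
increase the distance to $x_{j+1}\in2B$, so the rest of \eqref{eq:inv} holds at $j+1$.

At the last scale,
\[
 \norm{x-y_J}\le JR^{-2}+dR^{-J}\le2/R\le\eps.
\]
The vector $y_J$ is computed from $k_0,\ldots,k_{J-1}$ and the oracle alone. It remains to
transmit these $J$ integer vectors exactly.

\smallskip
\noindent\emph{Step 3: superposition.}
For $0\le\nu<16$ put
\[
 u_\nu=\sum_{\substack{0\le i<J\\ i\equiv\nu\ (16)}}e_i,\qquad
 \hat u_\nu=R^{-7}\lfloor R^7u_\nu\rfloor.
\]
The message begins with the sixteen vectors $\hat u_\nu$. Since $|u_\nu|\le2J\le2R$, they
take $O(n\log R)$ bits by Lemma~\ref{lem:int}.

\smallskip
\noindent\emph{Step 4: separating the scales.}
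For $0\le j<J$ with $j\equiv\nu\pmod{16}$, let $s_j$ be the part of the sum $u_\nu$ with
$i\le j$. Summing \eqref{eq:band} over the two geometric progressions gives
\[
 \norm{s_j}\le7R^j,\qquad \norm{u_\nu-s_j}_*\le4R^{-14-j}.
\]
Let $\pi_j$ be the projection onto $7R^jB$. Lemma~\ref{lem:demix} yields
$|\pi_ju_\nu-s_j|^2\le56R^{-14}$. The decoder computes $\pi_j\hat u_\nu$ to accuracy
$R^{-7}$ and calls the result $\tilde s_j$. As $\pi_j$ is nonexpansive,
$|\tilde s_j-s_j|\le10R^{-7}$. With $\tilde s_j=0$ for $j<0$, the vector
$\tilde e_j=\tilde s_j-\tilde s_{j-16}$ satisfies
\begin{equation}\label{eq:close}
 |2R\tilde e_j-2Re_j|\le40R^{-6}\le R^{-4}.
\end{equation}

\smallskip
\noindent\emph{Step 5: exact recovery.}
Put $\tilde k_j=\lfloor2R\tilde e_j+\alpha_j\mathbf1\rfloor$. The encoder knows
$\tilde k_j$, because it can run Step~4 itself. It completes the message with $\alpha_j$
and $k_j-\tilde k_j$ for every $j<J$. The decoder then knows every $k_j$ and outputs $y_J$.

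By \eqref{eq:close}, the vectors $2R\tilde e_j$ and $2Re_j$ differ by $R^{-2}$ or more in
at most $nR^{-4}$ coordinates. Outside these and the unstable coordinates, $k_j$ and
$\tilde k_j$ agree. Thus $k_j-\tilde k_j$ has at most $3nR^{-2}$ nonzero entries, and
$|k_j-\tilde k_j|\le2$. By Lemma~\ref{lem:int}, this part of the message has length
\[
 O\bigl(J(\log R+\log(2n)+nR^{-2}\log R)\bigr)=O(n\log R),
\]
because $J\le R$ and $J=O(\log(2n))$.

There are $O(J)$ projections, each to polynomially many bits. The shift $\alpha_j$ is
found by listing the at most $2n$ shifts that make some coordinate unstable. Both
algorithms therefore run in polynomial time.
\end{proof}

\begin{remark}[Optimality and the role of a single norm]
By volume, every code needs $n\log(1/\eps)-1$ bits for some $x$. The theorem is thus
optimal up to a constant factor for $\eps\le1/\log(4n)$. In \eqref{eq:band}, the bound on
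$\norm{e_j}$ comes from the body containing $x$, while the bound on $\norm{e_j}_*$ comes
from the body measuring the error. Lemma~\ref{lem:demix} can pair them because the two
bodies are dilates of each other.
\end{remark}

\section{Coding near metric entropy from short seeds}\label{sec:seed}

\begin{definition}[Seeded code]\label{def:seeded}
A \emph{seeded code} in dimension $n$, with $\ell$ random bits and \emph{overhead}
$\Delta$, is a pair of deterministic oracle algorithms $\Enc(s,x)$ and $\Dec(s,w)$ with the
following property. For all presented bodies $K,B\subset\R^n$, at least three quarters of
the seeds $s\in\{0,1\}^\ell$ satisfy, for every rational $x\in K$,
\[
 \len\Enc(s,x)\le\log N(K,B)+\Delta,\qquad x-\Dec(s,\Enc(s,x))\in B.
\]
\end{definition}

All routines below are clocked, so they halt in polynomial time on bad seeds too. Each
random step uses fresh bits of the seed.

\subsection{Coding along a flag}

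A \emph{flag} is an invertible rational matrix $A=(A_1|\cdots|A_r)$ whose blocks have
$m_1,\ldots,m_r$ columns. Its \emph{entropy} is $\eta(A)=\sum_im_i\log(n/m_i)$. The $i$th
\emph{layer} of a norm is the norm on $\R^{m_i}$ given by
\[
 u\longmapsto\min_{z_1,\ldots,z_{i-1}}\norm{A_1z_1+\cdots+A_{i-1}z_{i-1}+A_iu}.
\]
Layers are presented norms by (O1). A flag of one layer subdivides that layer and leaves
the others unchanged.

A \emph{$D$-rounding} of a norm is a rational square matrix $P$ with
$|Pu|\le\norm u\le D|Pu|$. From a $D$-rounding one computes a $2D$-rounding of any layer.
Indeed, the squared layers of $|Pu|$ are rational quadratic forms. Diagonalize them
rationally and replace the square roots of the pivots by powers of two. In dimension one,
a single oracle call gives a $2$-rounding.

\begin{lemma}[Flag coding]\label{lem:flag}
Let $K,B$ be presented bodies and $L=\conv(K\cup B)$. Suppose both parties know a flag $A$
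and $D$-roundings of all layers of $B$ and of $L$. Then every rational $x\in K$ can be
coded with error in $B$, in deterministic polynomial time, using at most
\[
 \log N(K,B)+2\eta(A)+Cn\log(2D)\quad\text{bits.}
\]
\end{lemma}

\begin{proof}
Use the columns of $A$ as a basis, and write $B_i\subseteq L_i$ for the balls of the layers.

\smallskip
\noindent\emph{Step 1: one layer.}
Put $m=m_i$ and $\delta=\delta_i=m_i/n$. Let $P,Q$ be the roundings of $B_i,L_i$, and let
$u\in5L_i$ be rational. Round $(D/\delta)Pu$ to a nearest $k\in\Z^m$, and put
$\hat u=(\delta/D)P^{-1}k$. Then $\hat u-u\in\frac\delta2B_i$. The matrix
$M=\delta D^{-2}QP^{-1}$ has operator norm at most one, because $B_i\subseteq L_i$.
Moreover,
\[
 |Mk|=|Q\hat u|/D\le6,\qquad
 |\det M|^{-1}\le(D^3/\delta)^m\,\frac{\vol L_i}{\vol B_i}.
\]
Gram--Schmidt orthogonalization gives $|Mk|^2=\frac1m\sum_j\lambda_j^2(k_j+c_j)^2$. Here
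$\lambda_j^2\in(0,1]$ is rational, $\prod_j\lambda_j=|\det M|$, and $c_j$ is a rational
linear function of $k_{j+1},\ldots,k_m$. For $j=m,\ldots,1$ send
$a_j=k_j+\lfloor c_j\rfloor$, by giving its sign, the last
$\lceil\log(1/\lambda_j)\rceil$ bits of $|a_j|$, and the remaining quotient in unary.
Since $\sum_j\lambda_j|a_j|\le m+m|Mk|\le7m$, this transmits $\hat u$ in at most
$\log|\det M|^{-1}+10m$ bits.

\smallskip
\noindent\emph{Step 2: descending the flag.}
The decoder learns the blocks $z_r,\ldots,z_1$ of its output in this order. Before stage
$i$, the encoder holds a vector $x'$ with final blocks $z_{i+1},\ldots,z_r$ and
$x'-x\in(\sum_{j>i}\delta_j)B$. Initially $x'=x$, and always $x'\in2L$.

By (O1), both parties compute from $z_{i+1},\ldots,z_r$ the same point $y\in3L$ with these
final blocks. The $i$th block $u$ of $x'-y$ lies in $5L_i$. The encoder sends $\hat u$, and
$z_i$ is defined as $\hat u$ plus the $i$th block of $y$. As
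$\hat u-u\in\frac12\delta_iB_i$, the encoder can compute $v\in\delta_iB$ whose $i$th block
is $\hat u-u$ and whose later blocks vanish. It replaces $x'$ by $x'+v$. At the end $x'$
is the decoder's output, and $x'-x\in B$.

\smallskip
\noindent\emph{Step 3: total length.}
For a symmetric convex body $W\subset\R^n$ and an $m$-dimensional subspace $F$, the
inequalities of Brunn and of Rogers and Shephard~\cite{RS} state that
\[
 \vol W\le\vol(W\cap F)\,\vol(\Pi_{F^\perp}W)\le\tbinom nm\vol W,
\]
where $\Pi$ denotes orthogonal projection. By induction, $\prod_i\vol B_i\ge\vol B$ and
\[
 \prod_i\vol L_i\le\frac{n!}{m_1!\cdots m_r!}\vol L\le2^{\eta(A)}\vol L.
\]
Also $\vol L\le\vol(K+B)\le2^nN(K,B)\vol B$ and $\sum_im_i\log(1/\delta_i)=\eta(A)$.
Summing the bounds of Step~1 proves the lemma.
\end{proof}

\subsection{Euclidean layers from linearly many bits}

We now construct a flag of entropy $O(n)$ with $O(1)$-roundings. Let $g$ be a standard
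Gaussian vector in $\R^m$, and put $\omega(W)=\E\sup_{x\in W}\ip gx$. Besides
symmetrization and the contraction principles~\cite{LT}, we use three known results.
\begin{enumerate}[label=(K\arabic*),leftmargin=3em,itemsep=2pt]
\item If $|u|\le\norm u\le d|u|$ on $\R^m$, there is a positive definite $T_0$ with
$\E\norm{T_0g}^2\le1$ and $\E\norm{T_0^{-1}g}_*^2\le(C\log 2d)^2$. This is the
$\ell$-position of Lewis, Figiel, Tomczak-Jaegermann, and
Pisier~\cite[Chaps.~2--3]{Pisier}.
\item For $p\le q$, with probability at least $1-2e^{-cp}$, every $x$ in the kernel of a
random $p\times q$ sign matrix satisfies
$|x|\le C\sqrt{(q/p)\log(2q/p)}\,|x|_1$. This is the Kashin--Garnaev--Gluskin estimate in
the form of~\cite{MPT}.
\item If $|x|\le\Lambda_1|x|_1$ on a subspace $E_1$ and $|x|\le\Lambda_2|x|_1$ on a subspace
$E_2$, then $|x|\le\Lambda_1\Lambda_2|x|_1$ on $E_1\otimes E_2$~\cite[Prop.~1]{IS}.
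\end{enumerate}

In the next two lemmas, $i$ exceeds a large absolute constant $i_0$, and
\begin{equation}\label{eq:par}
 d=2^{2^i}\le m^5,\qquad k=2^{\lfloor i/24\rfloor},\qquad \rho=d^{1/8}.
\end{equation}
Thus $k$ and $m$ are large, $k^{24}\le\log d$, and $k\le\log m$. Split the coordinates into
blocks $I_1,\ldots,I_k$ of size at most $h=\lceil m/k\rceil$. We save randomness by using
the same $h$ random variables in every block.

\begin{lemma}[Position]\label{lem:position}
Let $B$ be the ball of a presented norm with $|u|\le\norm u\le d|u|$ on $\R^m$. From
$O(m/k)$ random bits one can compute in polynomial time a rational matrix $T$, of size
polynomial in $m$, such that with probability at least $1-1/m$ the body $B'=T^{-1}B$
satisfies
\[
 \omega(\rho^{-1}B'^\circ)\le k^{-6},\qquad \omega(\rho^{-1}B'\cap U)\le2k^{-6}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a substitute for the Gaussian average.}
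For $\sigma\in\{\pm1\}^h$, let $\sigma^{(j)}$ carry the first $|I_j|$ signs of $\sigma$ on
$I_j$ and vanish elsewhere. Put
\[
 f(T,\sigma)=\sum_j\norm{T\sigma^{(j)}}^2,\qquad F(T)=\E f(T,\sigma),\qquad
 \gamma(T)=(\E\norm{Tg}^2)^{1/2}.
\]
Define $r(T)$ like $\gamma(T)$, with $m$ independent signs in place of $g$. The triangle
and Jensen inequalities give $k^{-1/2}r\le F^{1/2}\le k^{1/2}r$ and $r\le2\gamma$.

To bound $\gamma$ by $r$, truncate the coordinates of $g$ at $C\sqrt{\log d}$. By
contraction, the bounded part contributes at most $C\sqrt{\log d}\,r(T)$. The remaining
coordinates have variance at most $d^{-2}$, so they contribute at most $r(T)$, because
$|\cdot|\le\norm\cdot\le d|\cdot|$. Hence
\begin{equation}\label{eq:compare}
 \Lambda^{-1}\gamma\le F^{1/2}\le\Lambda\gamma,\qquad \Lambda=C\log d,
\end{equation}
where we take $\Lambda$ to exceed the bound $C\log2d$ of (K1) as well.

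\smallskip
\noindent\emph{Step 2: a stable convex program.}
Let $T_*$ minimize the coercive convex function $F(T)-\frac2m\ln\det T$ over positive
definite matrices. Scaling gives $F(T_*)=1$, so $T_*$ maximizes the determinant subject to
$F\le1$. Since $F(T)\ge\frac1m\tr T^2$, we have $T_*\preceq\sqrt m\,I$. Since $F^{1/2}$ is
a norm and $F(I)\le d^2$, varying $T_*$ in the direction $I$ gives $\tr T_*^{-1}\le md$.
Thus $T_*\succeq m^{-6}I$.

By the sum rule there are subgradients $G(\sigma)$ of $f(\cdot,\sigma)$ at $T_*$, in the
space of symmetric matrices, with $\E G(\sigma)=\frac2mT_*^{-1}$. Their Frobenius norms
are at most $2d^2\sqrt m\le m^{11}$. Draw $m^{50}$ pairwise independent uniform samples of
$\sigma$. A random affine Toeplitz map over $\mathbb F_2$ does this with $2h+O(\log m)$
bits. Replace $F$ by the sample mean of $f$, and minimize over
$m^{-7}I\preceq T\preceq mI$.

On this set the new objective is $2m^{-3}$-strongly convex in the Frobenius norm. By
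Chebyshev's inequality, with probability at least $1-1/m$ it has a subgradient of norm at
most $m^{-13}$ at $T_*$. Its minimizer is then within $m^{-10}$ of $T_*$, and (O1) yields
a rational $T$ for which $T_*^{-1}T-I$ has operator norm at most $1/2$. Now
$F(T_0/\Lambda)\le1$ by \eqref{eq:compare}, and
$\gamma(TM)\le\norm M_{\rm op}\gamma(T)$ for all $T,M$. Therefore
\[
 \gamma(T)\le2\Lambda,\qquad |\det T|\ge(2\Lambda)^{-m}\det T_0.
\]

\smallskip
\noindent\emph{Step 3: widths.}
Let $s_1,\ldots,s_m$ be the singular values of $S=T_0^{-1}T$. For a suitable orthogonal $O$,
\[
 \frac1m\sum_js_j=\E\ip{T_0^{-1}g}{TOg}\le2\Lambda^2.
\]
Hence $\prod_j\max(1,s_j)\le(3\Lambda^2)^m$, and so
$\prod_j\min(1,s_j)\ge(6\Lambda^3)^{-m}$. At most $k^{-12}m$ singular values can thus be
smaller than $\lambda=(6\Lambda^3)^{-k^{12}}$. Let $\Pi$ project onto their right singular
vectors. For $u\in B'\cap\rho U$,
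\[
 \ip gu\le\rho|\Pi g|+\norm{T_0^{-1}S^{-\top}(I-\Pi)g}_*,
\]
and $S^{-\top}(I-\Pi)$ has operator norm at most $1/\lambda$. Consequently
\[
 \omega(\rho^{-1}B'\cap U)\le k^{-6}+\frac{\Lambda}{\lambda\rho},\qquad
 \omega(\rho^{-1}B'^\circ)\le\frac{2\Lambda}\rho.
\]
Finally, $\log(2k^6\Lambda/\lambda)=O(\sqrt{\log d}\,\log\log d)$, which is at most
$\log\rho$ when $i_0$ is large.
\end{proof}

\begin{lemma}[Sections]\label{lem:section}
From $O(mk^{-1}\log k)$ random bits one can compute a system of equations with
coefficients in $\{0,\pm1\}$, with solution space $H\subseteq\R^m$, such that the following
holds. For each fixed compact symmetric convex set $W$ with $\omega(W\cap U)\le2k^{-6}$,
with probability at least $1-2m^{-3/4}$,
\[
 \codim H\le6m/k\qquad\text{and}\qquad W\cap H\subseteq U.
\]
\end{lemma}

\begin{proof}
Put $q=\lceil m^{1/3}\rceil$. Take the kernel of a random $\lceil q/k\rceil\times q$ sign
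matrix, form its third tensor power, and intersect this with the span of the first $m$
coordinates. The resulting space $H_1$ has codimension at most $4m/k$ and uses $O(m^{2/3})$
bits. By (K2) and (K3), except with probability $2e^{-cq/k}$,
\begin{equation}\label{eq:kashin}
 |x|\le Ck^3|x|_1\qquad(x\in H_1).
\end{equation}

Draw $h$ independent variables in $\{0,1\}$ with mean $1/k$, and copy them into every block
to obtain $\delta_1,\ldots,\delta_m$. Let $H$ consist of the $x\in H_1$ that vanish
wherever $\delta_l=1$. Except with probability $e^{-cm/k^2}$, this adds at most $2m/k$
equations. Put
\[
 Z_j=\sup_{x\in W\cap U}\frac1m\sum_{l\in I_j}\Bigl(\frac1k-\delta_l\Bigr)|x_l|.
\]
The variables within one block are independent. Symmetrization, contraction, and
comparison of signs with Gaussians give $\E Z_j\le3\omega(W\cap U)\le6k^{-6}$. If $x$
attains the supremum, changing $\delta_l$ lowers $Z_j$ by at most $|x_l|/m$. The
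Efron--Stein inequality therefore gives $\operatorname{Var}Z_j\le1/m$, and $\sum_jZ_j$ has
standard deviation at most $km^{-1/2}$. With probability at least $1-m^{-3/4}$,
\[
 \sum_jZ_j\le k(6k^{-6}+m^{-1/8})\le7k^{-5}.
\]
Every $x\in W\cap U\cap H$ then satisfies $|x|_1\le k\sum_jZ_j\le7k^{-4}$, and
\eqref{eq:kashin} gives $|x|\le1/2$. Since $W\cap H$ is convex and contains $0$, it lies
in $U$.
\end{proof}

\begin{proposition}[Quotient of a subspace from $O(m)$ bits]\label{prop:QS}
There is an absolute constant $D$ and a polynomial-time algorithm which, given a presented
norm on $\R^m$ and $Cm$ random bits, does the following with probability at least
$1-Cm^{-1/2}$. It outputs a flag with at most three layers, one of dimension at least
$3m/4$, together with a $D$-rounding of that layer.
\end{proposition}

\begin{proof}
By (O2) we may assume $|u|\le\norm u\le d|u|$, where $d=2^{2^i}$ and $4m^2\le d<16m^4$.
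Put $D=2^{2^{i_0}}$. If $i\le i_0$ we are done. Otherwise \eqref{eq:par} holds, and we
perform the following round.

Compute $B'$ by Lemma~\ref{lem:position}. Apply Lemma~\ref{lem:section} to $\rho^{-1}B'$ to
obtain $H$. Orthogonal projection does not increase $\omega$, so we may apply that lemma
again, to $\rho^{-1}\Pi_HB'^\circ$, and obtain $H'$. Put $G=H\cap H'$ and consider the chain
$H\cap G^\perp\subseteq H\subseteq\R^m$. Its middle layer, identified with $G$, has unit
ball
\[
 \Pi_G(B'\cap H)\subseteq\rho U.
\]
The polar of this ball within $G$ is $G\cap\Pi_HB'^\circ\subseteq\rho U$. Thus the layer
norm lies between $\rho^{-1}|\cdot|$ and $\rho|\cdot|$. Choose a rational orthogonal basis
of $G$ whose lengths agree within a factor two. After rescaling, the layer satisfies the
initial hypothesis with $\sqrt d\ge2\rho^2$ in place of $d$.

Repeat on this layer with $i-1$ in place of $i$, until $i=i_0$. The total dimension lost is
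at most $12m\sum_{i>i_0}2^{-\lfloor i/24\rfloor}\le m/4$, so \eqref{eq:par} persists. The
number of random bits is $O(m\sum_ii\,2^{-i/24})=O(m)$. There are $O(\log\log m)$ rounds,
each failing with probability $O(m^{-3/4})$. At the end, merge the discarded layers on
each side of the surviving one.

Each round changes basis by a matrix whose size is bounded by a fixed polynomial in $m$.
Each current layer is evaluated directly from the input norm by one minimization. The
running time is therefore polynomial, and the output layers have parameter at most
$Cb+m^{O(1)}$ in Definition~\ref{def:norm}.
\end{proof}

\subsection{The seeded coding theorem}

\begin{theorem}[Overhead from $\ell$ random bits]\label{thm:seeded}
For all $n\ge1$ and $\ell\ge0$ there is a seeded code, running uniformly in polynomial
time, with $\ell$ random bits and overhead
\[
 \boxed{\Delta\le Cn\log\Bigl(2+\frac n{\ell+1}\Bigr).}
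\]
\end{theorem}

\begin{proof}
Put $L=\conv(K\cup B)$. By Lemma~\ref{lem:flag} it suffices to construct a flag with
entropy of the stated order and with $2D$-roundings of all layers of $B$ and $L$. The flag
of single coordinates has entropy $n\log n$ and needs no randomness. This settles the
cases where $n$ is bounded or $\ell\le n^{9/10}$.

\smallskip
\noindent\emph{Step 1: linearly many bits.}
Start with one active layer, the whole space, and proceed in generations. On each active
layer of dimension $m\ge\sqrt n$, apply Proposition~\ref{prop:QS} to the layer of $B$. On
the large piece, apply it again to the layer of $L$. This gives a finished layer of
dimension at least $9m/16$, with $2D$-roundings for both bodies. Merge the pieces on either
side into at most two new active layers. An active layer is cut into single coordinates if
its dimension is below $\sqrt n$ or if it survives $\lceil\log\log n\rceil$ generations.

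Generation $\nu\ge0$ has at most $2^\nu$ active layers, of total dimension at most
$2^{-\nu}n$. If the layers finished in it have total dimension $M$, concavity bounds their
contribution to the entropy by
\[
 M\log(2^\nu n/M)=O((\nu+1)2^{-\nu}n).
\]
There are $O(n/\log n+\sqrt n\log n)$ single coordinates, which contribute $O(n)$. The
entropy is therefore $O(n)$. At most $C_1n$ random bits are used, for an absolute $C_1$.
The $O(\log n)$ calls fail with total probability $O(n^{-1/5})$.

In one generation the parameter $b$ grows to at most $Cb+n^{O(1)}$, so it stays polynomial
over $O(\log\log n)$ generations. All layers are evaluated from the original oracles.
Hence the construction takes polynomial time.

\smallskip
\noindent\emph{Step 2: fewer bits.}
For $n^{9/10}<\ell<C_1n$, first split the coordinates into $t=\lceil2C_1n/\ell\rceil$
layers of nearly equal dimension. Apply Step~1 to each of them, with the same seed. The
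failure probability is $O(t(n/t)^{-1/5})$, which is below $1/4$ for large $n$ because
$t=O(n^{1/10})$. The entropy is at most $n\log t+O(n)$.
\end{proof}

\section{Refinement certificates in Banach presentations}\label{sec:cert}

\begin{definition}[Polynomial-time presentation]
A \emph{polynomial-time Banach presentation} is a real Banach space $X$ with a sequence
$(\varphi_i)$ of dense span, subject to the following requirement. For $a\in\Q^n$, the norm
of $\varphi(a)=\sum_ia_i\varphi_i$ can be computed to accuracy $2^{-p}$ in time polynomial
in $n$, $p$, and the length of $a$. The generators may be linearly dependent.
\end{definition}

\begin{definition}[Refinement certificate]\label{def:cert}
A \emph{refinement certificate} of depth $m$ is a string of blocks $w_0,\ldots,w_m$. A
fixed deterministic checker decodes them into coefficient vectors $q_0,\ldots,q_m$. With
$q_{-1}=0$, it accepts only if
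\[
 \norm{\varphi(q_j-q_{j-1})}\le2^{3-j}\qquad(0\le j\le m).
\]
An infinite stream whose initial strings of blocks are all accepted \emph{names} the point
$f=\lim\varphi(q_j)$. Its certificate of depth $m$ has accuracy
$\norm{f-\varphi(q_m)}\le2^{3-m}$.
\end{definition}

Shorter vectors are padded with zeros. As in the refinement theorem of~\cite{Ballus}, the
accuracy refers to a name built from the refinement sequence itself, and each certificate
contains all earlier levels.

\begin{theorem}[Certificate compiler]\label{thm:cert}
Let $X$ be a polynomial-time Banach presentation, and let $f\in X$ with $\norm f\le1$. Let
$(n_j)$ and $(\beta_j)$ be nondecreasing sequences of positive integers with
$\log(\beta_j+j+1)=O(n_j)$. Suppose we are supplied with $p_j\in\Q^{n_j}$, with entries of
at most $\beta_j$ bits, such that $\norm{f-\varphi(p_j)}\le2^{-j}$. Then a stream naming $f$
can be produced whose certificate of depth $m$ has length
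\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $O\bigl(\sum_{j\le m}n_j\log\log(4n_j)\bigr)$, by a deterministic compiler;
\item $O\bigl(\sum_{j\le m}n_j\bigr)$, by a zero-error randomized compiler.
\end{enumerate}
The compiler reads only $p_0,\ldots,p_m$ and queries no name of $f$. The checker is
deterministic and receives nothing except the certificate. Both run in time polynomial in
$m,n_m,\beta_m$, in expectation for the compiler in \textup{(b)}.
\end{theorem}

\begin{proof}
We maintain $\norm{\varphi(p_j-q_j)}\le2^{-j}$. At level $j$ put $x=2^j(p_j-q_{j-1})/5$.
The triangle inequality gives $\norm{\varphi(x)}\le1$. Let $b_j\ge1$ be the least integer
with $|x|\le2^{b_j}$. Then $x$ lies in the unit ball of the presented norm
\[
 \norm a'=\max\bigl(\norm{\varphi(a)},\,2^{-b_j}|a|\bigr)\qquad(a\in\R^{n_j}).
\]
The block $w_j$ records, in self-delimiting form, the numbers $n_j,b_j$, the choice of
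code, and a message that decodes to some $y$ with $\norm{x-y}'\le1/5$. Put
$q_j=q_{j-1}+5\cdot2^{-j}y$. The invariant is preserved, and
$\norm{\varphi(q_j-q_{j-1})}\le6\cdot2^{-j}$. The checker evaluates this norm to accuracy
$2^{-j}$ and accepts if the result is at most $7\cdot2^{-j}$.

In (a) the message comes from Theorem~\ref{thm:main}. In (b) we use
Theorem~\ref{thm:seeded} with $\ell=n_j$, with $K$ the ball of $\norm\cdot'$, and with
$B=K/10$, so that $N(K,B)\le21^{n_j}$. The compiler draws a seed and runs both algorithms.
It tests the length bound, and it tests that the error, evaluated to accuracy $1/20$, is at
most $3/20$. It repeats until both tests pass, which takes at most $4/3$ trials in
expectation. The successful seed is written into the block.

Finally, $|p_j-q_j|\le2^{b_j-j}$. This gives $b_{j+1}\le\max(b_j,\beta_{j+1}+j+2)$, and by
induction $b_j\le\beta_j+j+1$. The header thus takes $O(n_j)$ bits, and the running times
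are polynomial.
\end{proof}

\begin{corollary}[Algebraic rates]\label{cor:rate}
Fix $s>0$ and put $n_j=\lceil2^{j/s}\rceil$. In a polynomial-time Banach presentation,
suppose that $\norm{\varphi(a)}\ge2^{-P(n)}|a|$ on $\R^n$ for some polynomial $P$. Let
$E_n=\varphi(\R^n)$ and
\[
 \mathcal A=\{f\in X:\norm f\le1,\ \dist(f,E_{n_j})\le2^{-j-1}\text{ for all }j\}.
\]
As $\eps\to0$, every $f\in\mathcal A$ has certificates of accuracy $\eps$ and length
$O(\eps^{-1/s})$, checkable in time polynomial in $1/\eps$. From supplied approximants of
polynomial bit length, the deterministic compiler achieves
$O(\eps^{-1/s}\log\log(1/\eps))$. Every encoding of $\mathcal A$ to accuracy $\eps$ needs
$\Omega(\eps^{-1/s})$ bits in the worst case.
\end{corollary}

\begin{proof}
Rounding the coefficients of best approximants gives vectors $p_j$ with $\beta_j$
polynomial in $n_j$ and $j$. Apply Theorem~\ref{thm:cert} with
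$m=\lceil\log(8/\eps)\rceil$.

The lower bound is the classical one of Lorentz~\cite{Lorentz}; we recall an argument. By
volume, the ball of radius $2^{-m-1}$ in $E_{n_m}$ needs at least $2^{n_m}$ balls of radius
$2^{-m-3}$ to cover it, even with centres in $X$. This ball is contained in $\mathcal A$.
\end{proof}

\section{Oracle lower bounds}\label{sec:lower}

Throughout this section $n$ is large, $b=n$, and the oracle returns
$2^{-p}\lfloor2^p\norm u\rfloor$. Call an algorithm \emph{query bounded} if it makes at
most $2^{\sqrt n}$ oracle calls whenever its vector or message has at most $n^2$ bits.
Polynomial-time algorithms with polynomially many random bits have this property.

\subsection{Coefficient decoders}

\begin{proposition}[Decoders that consult the norm in advance]\label{prop:oblivious}
Suppose a deterministic query-bounded decoder makes all its oracle calls before reading the
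message. Suppose that, for every presented norm, its outputs on messages of length at most
$M$ form a $1/2$-net of the unit ball. Then $M\ge\frac14n\log n-Cn$.
\end{proposition}

\begin{proof}
Run the decoder with the norm $|\cdot|$. Put $t=n^{1/4}/2$, and let $v$ be uniform on the
sphere $|v|=1$. A fixed $z$ satisfies $|\ip vz|>|z|/t$ with probability at most
$2e^{-2\sqrt n}$. So with probability at least $1/2$ no query does.

For such $v$, the norm with ball $B_v=\conv(U\cup\{\pm tv\})$ agrees with $|\cdot|$ on every
query, and the decoder has the same outputs. One output $y$ must satisfy
$tv-y\in\frac12B_v$. Hence $y=\lambda v+u$ with $\lambda\ge t/2$ and $|u|\le1/2$, so $v$ is
within $2/t$ of $y/|y|$. A cap of this radius has measure at most $(C/t)^{n-1}$. Therefore
$2^{M+1}(C/t)^{n-1}\ge1/2$.
\end{proof}

\subsection{Two different bodies}

\begin{theorem}[Sharpness of the seeded overhead]\label{thm:lower}
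Every seeded code with $\ell$ random bits, whose encoder and decoder are query bounded, has
overhead
\[
 \Delta\ge cn\log\Bigl(2+\frac n{\ell+1}\Bigr).
\]
In particular, deterministic codes for general pairs of bodies have overhead
$\Omega(n\log n)$.
\end{theorem}

\begin{proof}
We may assume $\Delta\le n\log n$.

\smallskip
\noindent\emph{Step 1: a linear bound for every $\ell$.}
Take $B=U$. For $v\in\{\pm1\}^n$ let $K_v=\conv(\frac12U\cup\{\pm2v\})$. Balls centred at
$0,\pm v,\pm2v$ show that $N(K_v,B)\le5$. Fix a seed, and run the decoder with
$K=\frac12U$ on all messages of length at most $\Delta+3$. Its queries and outputs form a
set $Z$ of at most $2^{\Delta+\sqrt n+5}$ vectors.

Suppose $|\ip vz|\le|z|/4$ for all $z\in Z$. Then the norms of $K_v$ and $\frac12U$ agree on
$Z$, so these runs are unchanged for $K_v$. Every output $z$ has
$|2v-z|^2\ge4-|z|+|z|^2>1$, and the seed fails for $K_v$ at $x=2v$. By Hoeffding's
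inequality, a random $v$ escapes this situation with probability at most
$2^{\Delta+\sqrt n+6}e^{-n/32}$. Averaging over seeds shows that this quantity is at least
$3/4$. Hence $\Delta\ge cn$.

\smallskip
\noindent\emph{Step 2: short seeds.}
By Step~1 we may assume that $n/(\ell+1)$ exceeds a large constant. Put
\[
 t=\Biggl\lfloor\sqrt{\frac n{2(\ell+\sqrt n+4)}}\Biggr\rfloor
 \ge c\Bigl(\frac n{\ell+1}\Bigr)^{1/4},\qquad K=tU.
\]
Fix $x\in\{1,\ldots,t\}^n\subset K$. For every seed, run the encoder on $x$ with $B=U$, and
run the decoder if the message has at most $n^2$ bits. Let $Z$ consist of all nonzero
queries and all nonzero errors $x-y$, where $y$ is an output. There are at most
$2^{\ell+\sqrt n+2}$ of them. Define
\[
 \norm u_x=\max\Bigl(\frac{|u|}t,\ \max_{z\in Z}\frac{|\ip uz|}{|z|}\Bigr).
\]
This norm agrees with $|\cdot|$ on $Z$. All the runs are therefore unchanged when its ball
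$B_x$ replaces $U$.

The body $B_x$ is obtained from $K$ by removing two caps for each $z\in Z$. Each cap lies in
a ball of radius $\sqrt{t^2-1}$, so it has relative volume at most $e^{-n/(2t^2)}$. By the
choice of $t$, we have $\vol B_x\ge\frac12\vol K$, and thus
\[
 N(K,B_x)\le\frac{\vol(K+B_x/2)}{\vol(B_x/2)}\le2\cdot3^n.
\]
Some seed consequently gives a message of length at most $\Delta+2n$ whose output $y$
satisfies $|x-y|=\norm{x-y}_x\le1$.

This holds for every $x$. So the outputs of the decoder for the single pair $(K,U)$, over
all seeds and all messages of that length, come within Euclidean distance one of every
point of $\{1,\ldots,t\}^n$. A translate of $U$ contains at most $\vol(\frac32U)\le C^n$
integer points. Hence $t^n\le C^n2^{\ell+\Delta+2n+1}$, and $\Delta\ge n\log t-Cn$.
\end{proof}

\section{Relation to earlier work}\label{sec:related}

\subsection{Entropy and explicit nets}

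Efficient coders of optimal order are known when the space has a convenient structure. The
wavelet coders of Cohen, Dahmen, Daubechies, and DeVore are a principal
example~\cite{CDDD}. Removing the logarithm for a Sobolev ball in a Hilbert norm is
therefore not new. Theorem~\ref{thm:cert} differs in assuming nothing about the geometry of
the space. Dilworth, Odell, Schlumprecht, and Zs\'ak showed that good coefficient
quantization imposes strong restrictions on that geometry~\cite{DOSZ}.

For general norms, the closest results known to us construct whole nets. Alon, Lee,
Shraibman, and Vempala~\cite{ALSV} and Dadush~\cite{Dadush} obtain coverings of size
$2^{O(n)}N(K,B)$ in exponential time, the latter in polynomial space and also for
nonsymmetric bodies. The ellipsoidal grid in~\cite{ALSV} loses a factor $n^{O(n)}$. For
symmetric bodies, the decoder of Theorem~\ref{thm:seeded} with $\ell=n$ gives a covering of
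size $2^{O(n)}N(K,B)$ in which each point is computed from its index in deterministic
polynomial time.

With an unlimited shared random string, sampling from convex bodies~\cite{DFK} and
correlation protocols~\cite{HJMR} offer a natural route to linear overhead. We claim no
novelty for that regime. Our results concern determinism and the length of the seed.

\subsection{Sources of the techniques}

Repeated projection of residuals resembles the hierarchical decompositions of Tadmor,
Nezzar, and Vese~\cite{TNV}. Recovering summands by convex optimization is known as
demixing~\cite{MT}, where the required incoherence typically comes from a random
orientation. In Theorem~\ref{thm:main} the encoder creates it through \eqref{eq:band}.
Shifting a grid to stabilize rounding is a device used by Saks and Zhou~\cite{SZ}.
Nonlinear maps from general norms toward Euclidean space, computed by convex programs,
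appear in~\cite{ANNRW}. We are not aware of an earlier use of superposed scales for coding
in an arbitrary norm.

The iteration in Proposition~\ref{prop:QS} is Milman's~\cite{Milman}. Dadush and Vempala
compute an approximate $\ell$-position by a determinant program over all $2^n$ sign
vectors~\cite{DV}, and Lemma~\ref{lem:position} is a short-seed variant of that program.
Lemma~\ref{lem:section} combines coordinate sections, studied by Giannopoulos and
Milman~\cite{GM}, with the tensor construction of Indyk and Szarek~\cite{IS}. The
adversaries in Section~\ref{sec:lower} adapt the method of B\'ar\'any and
F\"uredi~\cite{BF} to coding.

\section{Limitations}\label{sec:limits}

\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item At fixed accuracy, the least deterministic polynomial-time code length for unit balls
lies between $cn$ and $Cn\log\log n$. We have not closed this gap.
\item The constants and polynomial degrees in Section~\ref{sec:seed} are very large. That
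construction is not proposed as a practical one.
\item Our certificates keep every level of the refinement, and the checker verifies every
transition. They do not keep the supplied local witnesses stored in~\cite{Ballus}.
Identifying the named limit with an independently specified object needs separate evidence.
\item The bounds of Section~\ref{sec:lower} are worst-case statements about oracles. They
do not exclude better codes for a particular norm or class.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

The $\log n$ bits per coefficient of conventional encodings are unavoidable in general if
an efficient decoder fixes its codebook before reading the message. A decoder that keeps
consulting the norm needs only $O(\log\log n)$ bits per dimension at fixed accuracy, with
no randomness on either side. If the producer may toss coins, a constant number of bits per
dimension suffices and the checker stays deterministic. Under the hypotheses of
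Corollary~\ref{cor:rate}, a checkable refinement history therefore has the same order of
size as the metric entropy of the class.

\end{document}
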